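# On Local Optima in Learning Bayesian Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Nielsen, Kočka and Peña showed that, under the composition property, stochastic equivalence search (SES) asymptotically returns every inclusion optimal Bayesian network model with nonzero probability. Their proof depends on Chickering's description of the inclusion boundary and, through it, on his long proof of Meek's conjecture. This paper gives a short proof of their theorem that includes a proof of the conjecture. We sort a node order by exchanging neighbors, and one observation about a moral graph shows that every arc reversed on the way is covered. The only result about graphical models that this argument takes from the literature is the classical separation criterion. The optimality theorems for $k$-greedy equivalence search (KES) follow in a few more lines.

## 1 INTRODUCTION

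A common way of learning a Bayesian network is to move from model to model while a score improves. Greedy equivalence search (GES) always takes the best move. Asymptotically, it finds the generating model under faithfulness (Chickering 2002) and an inclusion optimal model under the composition property (Chickering and Meek 2002). Nielsen et al. (2003) randomize the choice of move. Their main result, Theorem 5 both there and here, says that the fully random variant, SES, can end in any inclusion optimal model.

Two things have to be proven: that SES can reach such a model, and that it stops there. Both require a link between the neighborhood, which is defined by model inclusion, and the hypothesis on the score, which concerns single arcs. Nielsen et al. take this link from Chickering (2002), whose proof of a conjecture of Meek (1997) shows that every inclusion of models decomposes into single arc changes and covered arc reversals. Most of the work behind their theorem lies in that proof.

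The proofs of Meek's conjecture known to us go upwards, from the smaller model to the larger one. Chickering (2002) selects the next operation by a rule with several cases, and analyzes active paths to show that no added arc destroys the inclusion. The work closest to ours is that of Peña (2011), who corrects two algorithms of Matzkevich and Abramson (1993) and proves the corrected versions right, from which the conjecture follows. These algorithms exchange neighbors in a node order, adding arcs whenever an arc must be covered before its reversal. The difficulty is then to show that none of the added arcs is superfluous at the end.

We keep the idea of exchanging neighbors (see also Bouckaert 1992), but go downwards and discard superfluous arcs before each exchange. The inclusion is then preserved by construction. It only remains to see that the arc to be reversed is already covered, and this takes one paragraph and no case analysis (Lemma 2). To our knowledge this argument is new. For reaching a given model we follow the plan of Nielsen et al., which is to add its arcs one at a time. We shorten that step too: they locate a suitable node by comparing the ordered Markov properties of two graphs, whereas any node that still lacks a parent will do.

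Section 2 fixes the notation. Section 3 proves Meek's conjecture and describes the inclusion boundary. Section 4 proves the theorems on KES and SES, and Section 5 concludes.

## 2 BASIC CONCEPTS

Let $V$ be a finite set of variables, each with finitely many states and at least two. All directed acyclic graphs (DAGs) have node set $V$. For a DAG $G$ we write $A_G$ for its arcs and $Pa_G(X)$ for the parents of $X$. The *family* of $X$ is $\{X\}\cup Pa_G(X)$. For $Z\subseteq V$, the set $An_G(Z)$ consists of the nodes in $Z$ and their ancestors. Given an order of $V$, the nodes before $X$ form the set $Pre(X)$. The order is *causal* for $G$ if $Pa_G(X)\subseteq Pre(X)$ for all $X$.

The *model* $M(G)$ consists of the distributions that factorize as $p(V)=\prod_X p(X|Pa_G(X))$. Removing arcs gives a submodel. An arc $Y\to W$ is *covered* if $Pa_G(W)=Pa_G(Y)\cup\{Y\}$. Reversing it leaves the model unchanged (Chickering 1995), because in either direction the factors of $Y$ and $W$ multiply to an arbitrary distribution of $(Y,W)$ given $Pa_G(Y)$.

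By the chain rule, for any order that is causal for $G$,

$$p\in M(G)\iff X\perp\!\!\!\perp Pre(X)\setminus Pa_G(X)\mid Pa_G(X)\ \text{ in } p \text{ for all } X. \tag{1}$$

If $p\in M(G)$, and $G'$ arises from $G$ by shrinking the parent set of one node $X$ to $P$, then

$$p\in M(G')\iff X\perp\!\!\!\perp Pa_G(X)\setminus P\mid P\ \text{ in } p. \tag{2}$$

Indeed, the independence lets us replace the factor $p(X|Pa_G(X))$ by $p(X|P)$. The converse follows from (1) for $G'$, with an order that is causal for $G$.

The *moral graph* of a set $An_G(Z)$ is the undirected graph on that set in which two nodes are adjacent when both lie in the family of some node of the set. We use the classical separation criterion in the following form.

**Theorem 1** *(Geiger et al. 1990; Lauritzen et al. 1990; see Meek 1995, Theorem 1 and Lemma 12, for arbitrary finite state spaces) Let $I,J,K\subseteq V$ be disjoint. Then $I\perp\!\!\!\perp J\mid K$ holds in every distribution in $M(G)$ iff $K$ meets every path from $I$ to $J$ in the moral graph of $An_G(I\cup J\cup K)$.*

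A distribution is *faithful* to $G$ if these are exactly its independencies. It has the *composition property* if $I\perp\!\!\!\perp J\mid K$ and $I\perp\!\!\!\perp J'\mid K$ imply $I\perp\!\!\!\perp J\cup J'\mid K$. Faithful distributions have this property (Chickering and Meek 2002, Proposition 1).

We write $\subset$ for strict inclusion, and $M_1\prec M_2$ if $M_1\subset M_2$ and no model lies strictly between them. The *inclusion boundary* $IB(M)$ consists of the models $M'$ with $M'\prec M$ or $M\prec M'$. A model is *inclusion optimal* w.r.t. $p$ if it is minimal among the models containing $p$.

A scoring criterion assigns a score $S(M)$ to each model, given complete data sampled i.i.d. from $p$. It is *locally consistent* (Chickering and Meek 2002) if the following holds asymptotically whenever a DAG $F^+$ arises from $F$ by adding an arc $Y\to X$:

$$\begin{aligned}S(M(F^+))&>S(M(F))&&\text{if } X\not\perp\!\!\!\perp Y\mid Pa_F(X)\text{ in }p,\\ S(M(F^+))&<S(M(F))&&\text{otherwise.}\end{aligned}\tag{3}$$

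These are finitely many inequalities, so asymptotically they all hold at once. To prove an asymptotic claim, we may therefore fix data for which (3) holds.

## 3 INCLUSION BOUNDARY

Fix a DAG $G$ and consider any order of $V$, not necessarily causal for $G$. Let $\Gamma_X$ be the moral graph of $An_G(Pre(X)\cup\{X\})$, and put

$$R(X)=\{U\in Pre(X):\ \text{some path from $X$ to $U$ in $\Gamma_X$ has no inner node in } Pre(X)\}.$$

The first lemma says that these are the parent sets of the well-known minimal independence map of $G$ relative to the order (Pearl 1988).

**Lemma 1** *If the order is causal for a DAG $H$, then $M(G)\subseteq M(H)$ iff $R(X)\subseteq Pa_H(X)$ for all $X$.*

**Proof:** By (1) and Theorem 1, the inclusion holds iff, for all $X$, the set $Pa_H(X)$ meets every path in $\Gamma_X$ from $X$ to $Pre(X)\setminus Pa_H(X)$. The first node of $Pre(X)$ on such a path lies in $R(X)$, so $R(X)\subseteq Pa_H(X)$ suffices. Conversely, if $U\in R(X)\setminus Pa_H(X)$, the path that puts $U$ in $R(X)$ avoids $Pa_H(X)$. □

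Call a node $X$ *late* if $X\in An_G(Pre(X))$, i.e. if it comes after one of its descendants in $G$. The next lemma is the heart of the proof.

**Lemma 2** *Let $Y$ immediately precede $W$, where $W$ is late and $Y$ is not. Then no child of $Y$ in $G$ belongs to $\Gamma_W$. Moreover, if $Y\in R(W)$, then $R(W)=R(Y)\cup\{Y\}$.*

**Proof:** Put $P=Pre(Y)$. As $W$ is late, $\Gamma_W$ and $\Gamma_Y$ are the same graph, with node set $An_G(P\cup\{Y\})$. A child of $Y$ is not in $An_G(\{Y\})$, by acyclicity, nor in $An_G(P)$, since $Y$ is not late. This proves the first claim. The neighbors of $Y$ in the graph are therefore its parents. They are pairwise adjacent, so any path through $Y$ can skip $Y$. Hence $R(W)\setminus\{Y\}$ is the set of nodes of $P$ reachable from $W$ with no inner node in $P$, while $R(Y)$ is the set reachable from $Y$ in this way. If $Y\in R(W)$, a path avoiding $P$ joins $W$ and $Y$, so the two sets coincide. □

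We can now prove Meek's conjecture, first established by Chickering (2002, Theorem 4).

**Theorem 2** *If $M(G)\subseteq M(H)$, then a sequence of arc removals and covered arc reversals turns $H$ into $G$.*

**Proof:** Take an order that is causal for $H$, and use induction on the sum of the positions of its late nodes. By Lemma 1 we can remove arcs until $Pa_H(X)=R(X)$ for all $X$, and $M(G)\subseteq M(H)$ still holds.

If no node is late, the order is causal for $G$. Then $\Gamma_X$ has node set $Pre(X)\cup\{X\}$ and contains no child of $X$. Thus $R(X)=Pa_G(X)$ for all $X$, and $H=G$.

Otherwise, let $W$ be the first late node. The first node of an order is never late, so $W$ immediately follows a node $Y$ that is not late. If $H$ has the arc $Y\to W$, it is covered by Lemma 2, and we reverse it. Now exchange $Y$ and $W$ in the order. The new order is causal for the resulting graph, whose model is still $M(H)$. The node $Y$ has not become late, because none of its children in $G$ was in $\Gamma_W$. The late node $W$ has moved one place earlier, and all other nodes keep their positions and predecessors. So the sum has decreased, and the induction hypothesis applies. □

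**Example 1** *Let $G$ be $X\leftarrow W\to Y\leftarrow U$, with the order $X,U,Y,W$. Only $W$ is late. The nonempty parent sets of the pruned graph $H$ are $R(Y)=\{X,U\}$ and $R(W)=\{X,U,Y\}$. Moving $W$ past $Y$ reverses the covered arc $Y\to W$, after which $U\to W$ and $X\to Y$ are removed. Moving $W$ past $U$ changes no arc. Moving it past $X$ reverses the covered arc $X\to W$ and gives $G$.*

Chickering's description of the inclusion boundary follows by counting arcs.

**Theorem 3** *$M_1\prec M_2$ iff $M_1=M(F)$ and $M_2=M(F^+)$ for some DAGs such that $F^+$ arises from $F$ by adding one arc.*

**Proof:** By Theorem 2, $M(G)\subseteq M(H)$ implies $|A_G|\le|A_H|$, with equality only if the models are equal. Thus the number of arcs depends only on the model, and it increases strictly along strict inclusions. This gives $M(F)\prec M(F^+)$.

Conversely, let $M(G)\prec M(H)$. The sequence in Theorem 2 contains a removal. If the first one leads from $F^+$ to $F$, then $M(G)\subseteq M(F)\subset M(F^+)=M(H)$, which forces $M(F)=M(G)$. □

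## 4 KES ALGORITHM

KES (Nielsen et al. 2003) has a parameter $k\in[0,1]$ and starts in the model of the empty graph. At a model $M$ it forms the set $B$ of members of $IB(M)$ that score higher than $M$. If $B$ is empty, it returns $M$. Otherwise it draws $\max(1,k|B|)$ members of $B$ at random (rounding as needed) and moves to the best of them. GES is the case $k=1$. SES is the case $k=0$, in which the next model is drawn uniformly from $B$.

Theorem 3 lets us compare the scores of neighboring models.

**Lemma 3** *Assume (3), and let $M_1\prec M_2$ with $p\in M_2$. Then $S(M_1)>S(M_2)$ if $p\in M_1$, and $S(M_1)<S(M_2)$ otherwise.*

**Proof:** Take $F$ and $F^+$ from Theorem 3, with added arc $Y\to X$. By (2), $p\in M(F)$ iff $X\perp\!\!\!\perp Y\mid Pa_F(X)$ in $p$. Now apply (3). □

We first recover Theorems 3 and 4 of Nielsen et al. (2003), by the argument of Chickering and Meek (2002). The proof of the main theorem does not use them.

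**Theorem 4** *Let the score be locally consistent, and let the data be complete and sampled i.i.d. from a distribution $p$ with the composition property. Asymptotically, every run of KES returns a model that is inclusion optimal w.r.t. $p$. If $p$ is faithful to $G$, this model is $M(G)$.*

**Proof:** The score increases at each move and there are finitely many models, so KES stops at some $M(H)$. Take an order that is causal for $H$. No arc $Y\to X$ with $Y\in Pre(X)\setminus Pa_H(X)$ improves the score, so $X\perp\!\!\!\perp Y\mid Pa_H(X)$ for all such pairs. Composition and (1) give $p\in M(H)$. If a smaller model contained $p$, so would some $M\prec M(H)$, and $M$ would score higher by Lemma 3. Hence $M(H)$ is inclusion optimal.

If $p$ is faithful to $G$, the independencies (1) for $H$ hold throughout $M(G)$, because they hold in $p$. Thus $p\in M(G)\subseteq M(H)$, and $M(H)=M(G)$ by minimality. □

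The main theorem follows.

**Theorem 5** *Let the score be locally consistent, and let the data be complete and sampled i.i.d. from a distribution $p$ with the composition property. Asymptotically, SES returns each model $M(G)$ that is inclusion optimal w.r.t. $p$ with nonzero probability.*

**Proof:** Let $F$ be a DAG with $A_F\subset A_G$, and let $X$ be any node for which $P=Pa_F(X)$ differs from $Pa_G(X)$. Shrinking the parent set of $X$ in $G$ to $P$ gives a strictly smaller model, by Theorem 3, and that model cannot contain $p$. By (2) and composition, $X\not\perp\!\!\!\perp Y\mid P$ for some $Y\in Pa_G(X)\setminus P$. By (3) and Theorem 3, adding the arc $Y\to X$ of $G$ to $F$ is a move open to SES. Hence $|A_G|$ such moves lead from the empty graph to $G$.

SES stops there. The models above $M(G)$ contain $p$ and those below it do not, so by Lemma 3 every member of $IB(M(G))$ scores lower than $M(G)$. If $N$ is the number of models over $V$, this run has probability at least $N^{-|A_G|}$, a bound that does not depend on the sample size. □

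## 5 CONCLUSIONS

We proved the theorem of Nielsen et al. (2003) on SES, together with their two theorems on KES, under the original hypotheses. In particular, the distribution need not be positive and the score need not be decomposable. Given the description of the inclusion boundary, which they cite, the main theorem takes Lemma 3 and two short paragraphs. The larger saving lies in that description itself, where Lemmas 1 and 2 and one induction replace the earlier proofs of Meek's conjecture. Chickering (2002) also bounds the number of operations in terms of the arcs in which the two graphs differ. That bound plays no part in the theorems on KES, and we have not reproved it.
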